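# Sparse Polynomials Are Hard to Learn with Almost Twice as Many Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Karpinski and Werther showed that $t$-sparse real polynomials in one variable are uniformly learnable from a number of examples independent of the degree. We prove a limit on making this result efficient. For every fixed $t\ge2$, it is NP-hard to distinguish samples of $O(t)$ examples that are consistent with a $t$-sparse polynomial from samples that require $2t-1$ terms. Hence, unless RP = NP, no polynomial-time algorithm learns $t$-sparse polynomials by $(2t-2)$-sparse ones, not even binomials by binomials. Here exponents are written in binary and abscissae may have either sign. The same gap holds for the uniform approximation of regression data. When $t$ is part of the input, deciding whether $t$ terms suffice is NP-hard already for degree $O(t^2)$ and positive abscissae.

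## 1 Introduction

This paper concerns the running time needed to fit a sparse real polynomial to labeled examples.

Let $\mathcal P_t$ be the class of polynomials in $\mathbb R[x]$ with at most $t$ nonzero terms. Following Karpinski and Werther [KW 89], a polynomial $f$ labels the point $(x,y)$ positive if $y\ge f(x)$, and negative otherwise. In Valiant's model [Val 84], the learner sees random points labeled by an unknown target and must predict the labels of further points from the same distribution.

It is proved in [KW 89] that the VC dimension of $\mathcal P_t$ lies between $3t$ and $4t-1$. By [BEHW 89], it therefore suffices to draw a small sample and find a sparse polynomial that agrees with it. The sample size does not depend on the degree, and its bound changes only by a constant factor if the learner uses twice as many terms as the target. We ask whether such a polynomial can be found efficiently.

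**Definition 1.** A *sample* is a finite list $S$ of labeled points with rational coordinates. We write $\operatorname{sp}(S)$ for the least number of terms of a real polynomial, of any degree, that gives all these points their labels. The *size* of a polynomial over $\mathbb Q$ is the total binary length of its nonzero coefficients and their exponents. The class $\mathcal P_t$ is *efficiently learnable by* $\mathcal P_s$ if some algorithm learns targets in $\mathcal P_t\cap\mathbb Q[x]$ in Valiant's model, outputs a member of $\mathcal P_s$ with its exponents in binary, and runs in polynomial time. The time is measured in bounds on the sizes of the target and the examples, and in the inverses of the error and failure probabilities.

If the algorithm may choose the points and receives exact values, sparse polynomials can be interpolated from $2t$ of them [BT 88]. For prescribed points, Borodin and Tiwari [BoT 91] studied decidability and proved it for positive rational abscissae; see also the survey [Ro 18]. Finding sparse solutions of linear systems is NP-hard [Nat 95], but that reduction chooses the entire matrix, whereas ours must be $(x_i^e)$. Plaisted [Pl 84] proved NP-hardness for questions about given polynomials with binary exponents and a growing number of terms. We know of no earlier hardness result for fitting univariate real polynomials with a fixed number of terms, or with a constant multiplicative gap.

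Our main result, Theorem 11, says that for each fixed $t\ge 2$ it is NP-hard to distinguish $\operatorname{sp}(S)\le t$ from $\operatorname{sp}(S)\ge 2t-1$. The sample confines a $t$-term sum with real exponents to a one-parameter family. Its exponents move along a parabola, and making two of them integers solves a quadratic congruence. The difficulty is to prevent $t-2$ further terms, with arbitrary exponents and coefficients, from deforming the family. We use the negative half-line, which also causes the factor 4 in [KW 89], to impose $4t-3$ conditions where $2t-1$ would determine the family. A theorem of Ax on functional transcendence shows that the further terms cannot meet these conditions.

Section 2 constructs the conditions and proves that they are rigid and stable. Section 3 gives the reduction and its consequence for learning. For fixed $t$ the degree must be large, since otherwise one can try all supports by linear programming. We therefore add a separate reduction, without the multiplicative gap, for small degree and growing $t$. Section 4 treats the $\epsilon$-model that [KW 89] uses for regression.

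The results concern hypotheses that are sparse polynomials. They do not decide whether $2t-1$ terms can always be found in polynomial time.

## 2 Exponential Sums with Many Zeros

Fix $t\ge2$. We work with functions of $(u,\sigma)\in\mathbb R\times\{+1,-1\}$ and call $\sigma$ the *side*. Later $\sigma$ will be the sign of $x$, and $u$ a multiple of $\log|x|$. A *term* is a function $c\,\sigma^{\pi}e^{\lambda u}$. Its *node* is the pair $(\lambda,\pi)\in\mathbb R\times\{0,1\}$, consisting of an exponent and a parity.

We use Descartes' rule in the following form [PS 76, Part V]. A nonzero real function $\sum_k P_k(u)e^{\lambda_k u}$, with polynomials $P_k$, has fewer real zeros than its *order* $\sum_k(\deg P_k+1)$. Zeros are counted with multiplicity.

### 2.1 Designs

Put $\pi_1=\dots=\pi_{t-1}=0$ and $\pi_t=1$. For $p=(\lambda_j,a_j,b_j)_{j\le t}\in\mathbb R^{3t}$, let
$$v(u,\sigma)=\sum_{j=1}^t\sigma^{\pi_j}(a_j+b_ju)e^{\lambda_ju},\qquad \kappa_j=-a_j/b_j .$$
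We call $p$ a *design* if:

- $0<\lambda_1<\dots<\lambda_t$, all $b_j>0$, and $|\kappa_j-j|<1/4$;
- at each of the *test points* $u=j\pm1/4$, the modulus of the $j$-th summand exceeds the sum of the moduli of the others.

**Lemma 2.** The designs form a nonempty open set $\Omega$. For $p\in\Omega$, the function $v$ has $2t-1$ simple zeros on side $+1$ and $2t-2$ simple zeros on side $-1$ that depend analytically on $p$.

PROOF. Openness is clear. Take $\lambda_j=2\Lambda j$, $b_j=e^{-\Lambda j^2}$ and $a_j=-jb_j$. The $j$-th summand is then $\pm e^{\Lambda u^2}(u-j)e^{-\Lambda(u-j)^2}$, so we obtain a design for large $\Lambda$.

For any design, $v$ changes sign across all $2t-1$ gaps between consecutive test points on side $+1$. On side $-1$ it changes sign across all gaps but one. Each such gap contains an odd number of zeros, and each side has at most $2t-1$ zeros. So each such gap contains exactly one zero, which is simple. The implicit function theorem gives analyticity. □

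Denote these zeros by $z_i=(u_i,\sigma_i)$, $1\le i\le 4t-3$, and their set by $Z$. Let $z_*$ be the $t$-th test point, in increasing order, on side $+1$. Then $v(z_*)\ne0$. On that side, $t-1$ points of $Z$ lie below $z_*$ and $t$ lie above it.

**Definition 3.** A *generalized sum* is a finite sum $w=\sum\sigma^\pi P_{\lambda,\pi}(u)e^{\lambda u}$ over distinct nodes, with nonzero real polynomials $P_{\lambda,\pi}$. The nodes $(\lambda_j,\pi_j)$ are *old* and all others are *new*. The *excess* of $w$ is
$$\sum_{\text{old}}\max(0,\deg P_{\lambda,\pi}-1)+\sum_{\text{new}}(\deg P_{\lambda,\pi}+1).$$
A design is *rigid* if every generalized sum of excess $K\le t-2$ that vanishes at $2t+2K-1$ points of $Z$ is a constant multiple of $v$.

### 2.2 Existence of rigid designs

Counting parameters suggests that most designs are rigid. This count is not a proof, because the $4t-3$ zeros cannot be moved independently. We replace it by a count of transcendence degrees.

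Fix a ball $\Omega'\subset\Omega$ and work in the fraction field of the complex-valued analytic functions on $\Omega'$. Ax's theorem [Ax 71, Theorem 3] states that if such functions $y_1,\dots,y_n$ are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ \ge\ n+\operatorname{rank}(\partial y_k/\partial p_l).$$
Let $V_0=\mathbb C+\sum_l\mathbb Qp_l$ and $\mathbb F=\mathbb C(p_l,e^{p_l}:l\le3t)$. Adding the $3t$ coordinates to the list, we obtain
$$\operatorname{trdeg}_{\mathbb F}\mathbb F(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n \tag{1}$$
whenever the $y_k$ are linearly independent over $\mathbb Q$ modulo $V_0$.

Comparing transcendence degree with linear dimension in this way is a standard method for exponential fields ([Zi 05], [BKW 10]). The differential identity in the next proof is classical and appears in converses to Abel's theorem (cf. [Wo 84]).

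**Lemma 4.**

(a) For each $i$, no nonempty proper subsum of the $t$ summands of $v(z_i)$ vanishes identically on $\Omega'$.

(b) The functions $u_1,\dots,u_{4t-3}$ are algebraically independent over $\mathbb F$.

PROOF. (a) Suppose that the subsum over $J$ vanishes. Vary only one coordinate $a_l$, with $l\notin J$. The subsum over $J$ is then a fixed function of $u$ with isolated zeros, so $u_i$ stays constant. The complementary subsum is therefore a nonconstant function of $a_l$, although it must vanish.

(b) The $u_i$ are distinct functions. Otherwise two zeros on opposite sides would share their $u$-coordinate, and the summand of parity 1 would vanish there, contrary to (a).

We claim that the products $\lambda_ju_i$ are linearly independent over $\mathbb Q$ modulo $V_0$. Suppose that $\sum_i n_iu_i\in V_0$, where the $n_i$ are rational linear forms in the $\lambda_j$, not all zero. Write $a=a_1$ and $b=b_1$. Implicit differentiation of $v(z_i)=0$ gives
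$$\partial_bu_i=u_i\,\partial_au_i .$$
Thus $Q_m=\frac1m\sum_i n_iu_i^m$ satisfies $\partial_bQ_m=\partial_aQ_{m+1}$. Since $Q_1$ is affine,
$$\partial_a^{m+1}Q_m=\partial_a^2\partial_b^{m-1}Q_1=0.$$

Choose a point where the $u_i$ are distinct and the nonzero forms $n_i$ do not vanish. Restrict to a short segment through it, parallel to the $a$-axis. There all sums $\sum_i n_iu_i^m$, $m\ge0$, are polynomials in $a$.

Keep only the indices with $n_i\ne0$. The coefficients of $\prod_i(U-u_i)$ solve the Hankel system formed from these sums. Its determinant is $\prod_i n_i\prod_{i<l}(u_i-u_l)^2\neq0$. Hence each such $u_i$ is algebraic over $\mathbb R(a)$. But on the segment,
$$a=-bu_i-\varphi(u_i),\qquad \varphi(u)=\sum_{j\ge2}\sigma_i^{\pi_j}(a_j+b_ju)e^{(\lambda_j-\lambda_1)u}.$$
So the entire function $\varphi$ is algebraic. This is impossible because it grows exponentially, and the claim follows.

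By (1), the $u_i$ and $e^{\lambda_ju_i}$ generate a field of transcendence degree at least $t(4t-3)$ over $\mathbb F$. By (a), the equation $v(z_i)=0$ expresses $e^{\lambda_1u_i}$ through $u_i$ and the other $e^{\lambda_ju_i}$. The remaining $t(4t-3)$ generators are therefore algebraically independent. □

**Lemma 5.** Almost every design is rigid.

PROOF. *Step 1: an analytic family of counterexamples.* Let $w$, of excess $K$, show that a design is not rigid. Subtract a multiple of $v$ so that the coefficient of $u$ at the first old node is 0. Then scale so that some other coefficient is 1. This leaves $2t+K-2$ coefficients and at most $K$ new exponents.

There are finitely many choices for $K$, the parities and degrees, the normalized coefficient, and the set $J$ of $2t+2K-1$ indices with $w(z_i)=0$. For each choice, the pairs $(p,w)$ form a real analytic subset of an open set, hence a countable union of analytic manifolds.

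Suppose that the nonrigid designs do not have measure zero. By Sard's theorem, the projection of one of these manifolds to $\Omega$ is somewhere a submersion. So on some ball $\Omega'$ we may take the parameters of $w$ to be analytic functions of $p$. They generate a field $\mathbb L$ over $\mathbb F$ with
$$\operatorname{trdeg}_{\mathbb F}\mathbb L\le 2t+2K-2<|J|. \tag{2}$$

*Step 2: the equations $v=0$ and $w=0$ are independent.* Regard the exponents of $v$ and $w$ as functions on $\Omega'$. Choose a basis $\nu_1,\dots,\nu_\rho$ of their rational span such that all exponents are integer combinations of it and $\lambda_j=d\nu_j$ for $j\le t$, with $d$ a positive integer. Note that $\rho-t\le K$.

Write $U$ for $u$ and $Y_l$ for $e^{\nu_lu}$. The restrictions $v_\sigma,w_\sigma$ to one side become elements of $\mathbb L[U,Y_1^{\pm1},\dots,Y_\rho^{\pm1}]$. We have $v_\sigma=A+UB$, where $A$ and $B$ are independent linear forms in $Y_1^d,\dots,Y_t^d$. Their common zeros in the torus contain no hypersurface. Thus $A$ and $B$ are coprime, and $v_\sigma$ is irreducible.

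We show that $w_\sigma=Hv_\sigma$ is impossible.

- Suppose that $H$ has a monomial with exponent $\eta\neq0$ in the $Y_l$. For all but at most one $j$, there is a linear functional $\ell$ with $\ell(\eta)>0$ and $\ell(\lambda_j)>\ell(\lambda_l)$ for all $l\ne j$. Indeed, if there is none, Farkas' lemma gives $\eta=\sum_{l\neq j}c_l(\lambda_l-\lambda_j)$ with $c_l\ge0$, and $j$ is the position of the only negative coordinate of $\eta$.

  Take each such $\ell$ generic. The $\ell$-largest exponent of $Hv_\sigma$ is $\lambda_j$ plus the $\ell$-largest exponent of $H$. It exceeds all old exponents under $\ell$, and it has no other decomposition as an exponent of $v_\sigma$ plus one of $H$. Hence $w$ has at least $t-1>K$ new nodes.

- Suppose that $H\in\mathbb L[U]$ has positive degree. Then each $\lambda_j$ carries a polynomial of degree at least 2 in $w_\sigma$, so the excess is at least $t>K$.

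- Suppose that $H\in\mathbb L$, and evaluate at a generic $p$. Then $w-Hv$ vanishes on side $\sigma$. Each of its exponents therefore occurs with both parities, with polynomials that agree up to sign. At least one of these two nodes is new. So on side $-\sigma$ the function $w-Hv$ has order at most $K$. It has at least $|J|-(2t-1)=2K$ zeros there, and must vanish. This contradicts the normalization of $w$.

For $i\in J$, the $\rho+1$ functions $u_i,e^{\nu_1u_i},\dots,e^{\nu_\rho u_i}$ thus satisfy two coprime equations. Consequently
$$\operatorname{trdeg}_{\mathbb L}\mathbb L(u_i,e^{\nu_1u_i},\dots,e^{\nu_\rho u_i})\le\rho-1. \tag{3}$$

*Step 3: there are few linear relations.* Let $I\subseteq J$ be maximal such that $u_I=(u_i)_{i\in I}$ is algebraically independent over $\mathbb L$. The products $\nu_lu_i$, $i\in I$, are linearly independent over $\mathbb Q$ modulo $V_0$. Let $V_I$ be their rational span together with $V_0$.

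We claim that the products $\lambda_ju_i$, $i\in J\setminus I$, satisfy at most $\rho-t$ independent rational relations modulo $V_I$. Each relation has the form
$$\sum_{i\in J\setminus I}m_iu_i=\sum_{l>t}\nu_lL_l+R,$$
where the $m_i$ are rational linear forms in the $\lambda_j$, $L_l\in\mathbb Q[u_I]$, and $R\in\mathbb F[u_I]$.

Given $\rho-t+1$ relations, some nontrivial combination with coefficients in $\mathbb Q[u_I]$ eliminates all $\nu_l$ with $l>t$. By Lemma 4(b), the same combination of the vectors $(m_i)$ is zero. Comparing the coefficients of a suitable monomial in $u_I$ gives a nontrivial rational dependence among these vectors. This proves the claim.

*Step 4: the count.* We enlarge a rational vector space $V$ and a field $\mathbb K\supseteq V$, starting from $V_0$ and $\mathbb L$. Throughout, $e^y$ is algebraic over $\mathbb K$ for every $y\in V$. By (1), the number
$$\Delta=\operatorname{trdeg}_{\mathbb F}\mathbb K-\dim_{\mathbb Q}V/V_0$$
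is always nonnegative. By (2), it starts below $|J|$.

For each $i\in I$, add all $\nu_lu_i$ to $V$, and add $u_i$ and all $e^{\nu_lu_i}$ to $\mathbb K$. The dimension grows by $\rho$. By (3), $\Delta$ drops by at least one.

Next take the indices $i\in J\setminus I$ in turn. Add all $\lambda_ju_i$ to $V$, and add $u_i$ and all $e^{\lambda_ju_i}$ to $\mathbb K$. The function $u_i$ is algebraic over the previous field. By Step 3, the dimension grows by some $d_i\ge t-K\ge2$. So the $\lambda_ju_i$ fall into at least two classes modulo the previous space.

Group the summands of $v(z_i)=0$ by class. Each group is nonzero by Lemma 4(a). Up to factors algebraic over the previous field, the groups are distinct monomials, with rational exponents, in the exponentials of $d_i$ new basis vectors. These exponentials are therefore algebraically dependent over the previous field, and $\Delta$ again drops by at least one.

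After $|J|$ steps, $\Delta$ is negative. This is a contradiction. □

### 2.3 Stability

A hypothesis may have exponents that are very close together or very large. Generalized sums account for the first possibility. The next lemma accounts for the second.

**Lemma 6.** Let $\varphi_n$ be real linear combinations of at most $k_+$ functions $e^{\zeta u}$ whose exponents tend to $+\infty$, and at most $k_-$ whose exponents tend to $-\infty$. Let $r_{n,1}<\dots<r_{n,m}$ converge to distinct real limits. If all $\varphi_n(r_{n,i})$ are bounded, then $\varphi_n(r_{n,i})\to0$ for $k_-<i\le m-k_+$.

PROOF. We omit the index $n$. After adding terms with coefficient zero, we may assume that there are exactly $k_+$ and $k_-$ distinct exponents of the two kinds. Choose $\alpha_l$, for $i-k_-\le l\le i+k_+$, such that $\max|\alpha_l|=1$ and $A(\zeta)=\sum_l\alpha_le^{\zeta r_l}$ vanishes at all these exponents.

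Fix $l>i$. Apply to $A$ the $k_+-1$ operators $d/d\zeta-r_{l'}$ with $i<l'\le i+k_+$ and $l'\ne l$. By Rolle's theorem, the result has a zero tending to $+\infty$. Its coefficients are bounded, and its fastest growing exponential is $e^{\zeta r_l}$. The coefficient of that exponential is $\alpha_l$ times a factor bounded away from zero. Hence $\alpha_l\to0$.

The case $l<i$ is symmetric. So eventually $|\alpha_i|=1$, and the identity $\sum_l\alpha_l\varphi(r_l)=0$ gives the assertion. □

Let $X=\{0,1,\dots,3t-3\}\times\{+1,-1\}$.

**Lemma 7.** There are a design with rational coordinates and constants $\delta,C>0$ with the following property. Suppose that:

- $Z'$ is obtained from $Z\cup\{z_*\}$ by changing each $u$-coordinate by at most $\delta$;
- $F=\sum_{j\le t}c_j\sigma^{\pi_j}e^{\mu_ju}$, with $|c_j-b_j|\le\delta$ and $|\mu_j-\lambda_j|\le\delta$;
- $g$ is a sum of at most $2t-2$ terms, and $|g-F|\le\delta$ on $X$.

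Then, for at least two indices $j$, the sum $g$ has a node $(\mu,\pi_j)$ with
$$|\mu-\mu_j|\le C\max_{Z'}|g-F|.$$

PROOF. If a design has this property with $(\delta,C)$, then all nearby designs have it with $(\delta/2,C)$. So it suffices to prove the property for a rigid design.

Suppose that it fails along a sequence with $\delta\to0$ and $C\to\infty$. Pass to a subsequence on which $g$ has a fixed number of nodes, with fixed parities and with exponents converging in $[-\infty,+\infty]$. Let $k$ of these exponents have infinite limits.

First, each old node $(\lambda_j,\pi_j)$ is the limit of a node of $g$. The part of $g-F$ of parity $\pi_j$ has modulus at most $\delta$ at $u=0,\dots,3t-3$. Let $T$ be the shift $u\mapsto u+1$. For each of its terms other than $-c_je^{\mu_ju}$, apply $(T-e^\zeta)/(1+e^\zeta)$, where $\zeta$ is the exponent of that term. There are at most $3t-3$ such operators, and none increases the maximum norm. Evaluating at 0 gives
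$$c_j\prod_\zeta\frac{|e^{\mu_j}-e^\zeta|}{1+e^\zeta}\le\delta .$$
So some $\zeta$ tends to $\lambda_j$, and it must belong to $g$.

As $g$ has at most $2t-2$ nodes, $k\le t-2$, and at least two old nodes are limits of exactly one node of $g$. On a further subsequence, the conclusion fails for one fixed such index $j$. If $c'\sigma^{\pi_j}e^{\mu'u}$ is the corresponding term of $g$, then
$$|\mu'-\mu_j|>C\max_{Z'}|g-F|. \tag{4}$$

Write $g-F=w+\varphi$, where $\varphi$ collects the $k$ terms whose exponents have infinite limits. Group the other nodes of $g$ and $F$ by their limits. Express each group in the Newton basis of divided differences of $\lambda\mapsto\sigma^\pi e^{\lambda u}$, allowing repeated nodes. These basis functions converge locally uniformly to the functions $\sigma^\pi u^ie^{\lambda u}/i!$.

Let $N$ be the largest modulus of a coefficient of $w$ in this basis. Apart from the factor $\sigma^{\pi_j}$, the $j$-th group is
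$$c'e^{\mu'u}-c_je^{\mu_ju}=(c'-c_j)e^{\mu'u}+c_j(\mu'-\mu_j)\,\frac{e^{\mu_ju}-e^{\mu'u}}{\mu_j-\mu'},$$
where we order $\mu'$ first. Hence $N\ge c_j|\mu'-\mu_j|>0$. By (4), $(g-F)/N\to0$ on $Z'$.

On a subsequence, $w/N$ converges to a nonzero generalized sum $w_0$. The groups contain at most $3t-2-k$ nodes in all, and each group at an old node contains at least two. So $w_0$ has excess $K\le t-2-k$.

Now $\varphi/N$ is bounded on $Z'$. By Lemma 6, it tends to zero at all but at most $k$ outermost points on each side. The point corresponding to $z_*$ is not exceptional. Thus $w_0$ vanishes at $z_*$ and at no fewer than
$$4t-3-2k\ \ge\ 2t+2K+1$$
points of $Z$. By rigidity, $w_0$ is a multiple of $v$. Since $v(z_*)\ne0$, we get $w_0=0$, a contradiction. □

## 3 Lower Bounds for Learning $\mathcal P_t$

### 3.1 A fixed number of terms

Manders and Adleman proved the following problem NP-complete ([MA 78]; [GJ 79, problem AN1]). Given positive integers $\alpha,\beta,\gamma$, decide whether some integer $\xi$ satisfies
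$$0<\xi<\gamma,\qquad \xi^2\equiv\alpha\pmod\beta. \tag{5}$$
We may assume that $\gamma\ge2$.

Fix the rational design of Lemma 7. Choose a positive integer $N$ such that the distinct numbers $\theta_j=N\kappa_j$ are integers. These data depend only on $t$ and are built into the reduction.

Let $B=\max(\alpha,\beta,\gamma)$. Let $M$ be a power of $B$ with a large even exponent, which depends only on $t$ and is chosen last. We write $O^*(A)$ for a quantity of modulus at most $B^cA$, where $c$ depends on $t$ but not on that exponent. Put
$$q=1+\frac{N}{\beta M^3},\qquad h=2\log q,\qquad x=\sigma q^u .$$
Under this substitution, $x^m$ becomes the term $\sigma^me^{hmu/2}$. We have $h=O^*(M^{-3})$ and $1/h=O^*(M^3)$.

Choose integers $E_j\equiv\pi_j\pmod2$ with $|hE_j/2-\lambda_j|\le2h$, and let $\omega_j=1-\theta_j/M$. For real $\xi\in[0,\gamma]$, define
$$n_j(\xi)=(M-\theta_j)\xi+\frac{\xi^2-\alpha}{\beta},\qquad s=h\Big(M\xi+\frac{\xi^2-\alpha}{\beta}\Big),$$
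$$\mu_j(\xi)=\frac h2\big(E_j+2n_j(\xi)\big),\qquad F_\xi(u,\sigma)=\sum_{j=1}^t\Big(\frac{b_j}{\omega_j}+a_js\Big)\sigma^{\pi_j}e^{\mu_j(\xi)u}.$$
Also define a function that does not depend on $\xi$:
$$G(u,\sigma)=\sum_{j=1}^t\frac{b_j}{\omega_j}\sigma^{\pi_j}e^{\bar\mu_ju},\qquad \bar\mu_j=\frac{hE_j}2-\frac{h\theta_j\alpha}{\beta M}.$$

The next lemma shows that both the first-order and the second-order variation of $F_\xi$ vanish at every zero of $v$.

**Lemma 8.** For $\xi\in[0,\gamma]$ and $u$ in a fixed bounded interval,
$$F_\xi=G+\big(s+\tfrac12s^2u\big)\,v+O^*(M^{-5}).$$

PROOF. We have $s=O^*(M^{-2})$ and $s=hM\xi+O^*(M^{-3})$. Also $N/(\beta M)=\frac12hM^2(1+O(h))$. Therefore
$$d_j:=\mu_j(\xi)-\bar\mu_j=\omega_js+\frac{h\theta_j\xi^2}{\beta M}=\omega_js+\tfrac12\kappa_js^2+O^*(M^{-5}).$$
Using $\omega_j=1+O(1/M)$ and $b_j\kappa_j=-a_j$, we obtain
$$\begin{aligned}\Big(\frac{b_j}{\omega_j}+a_js\Big)e^{d_ju}&=\frac{b_j}{\omega_j}+s(a_j+b_ju)+s^2\big(a_ju+\tfrac12b_j\kappa_ju+\tfrac12b_ju^2\big)+O^*(M^{-5})\\&=\frac{b_j}{\omega_j}+\big(s+\tfrac12s^2u\big)(a_j+b_ju)+O^*(M^{-5}).\end{aligned}$$
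Multiply by $\sigma^{\pi_j}e^{\bar\mu_ju}$ and sum over $j$. In the part containing $s$, replacing $\bar\mu_j$ by $\lambda_j$ costs $O^*(M^{-2}h)=O^*(M^{-5})$. □

We now construct the sample. Move each point of $Z\cup\{z_*\}$ by at most $M^{-3}$ so that its abscissa $x=\sigma q^u$ is a rational number with $O(\log M)$ bits. Call the resulting points $z_i'$ and $z_*'$. We require of a polynomial $g$ that:

1. $|g-G|\le M^{-9/2}$ at every $z_i'$;
2. $\dfrac12\le\dfrac{g(z_*')-G(z_*')}{hM\,v(z_*)}\le\gamma-\dfrac12$;
3. $|g-G|\le M^{-1}$ on $X$.

The abscissae of $X$ are the rational numbers $\pm q^i$. Each of these $10t-6$ conditions confines a value $g(x)$ to an interval. Round its endpoints, with error at most $M^{-6}$, to rationals $l<r$. Label $(x,l)$ negative and $(x,r)$ positive.

This gives a sample $S$ of $20t-12$ examples. It is computable in polynomial time. We need only $O(\log M)$ digits of logarithms, exponentials and simple zeros of the fixed function $v$.

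Since $v(z_i')=O(M^{-3})$, Lemma 8 gives, for all $\xi\in[0,\gamma]$,
$$\begin{gathered}(F_\xi-G)(z_i')=O^*(M^{-5}),\qquad F_\xi-G=O^*(M^{-2})\ \text{ on }X,\\ \frac{(F_\xi-G)(z_*')}{hM\,v(z_*)}=\xi+O^*(M^{-1}).\end{gathered}\tag{6}$$

**Lemma 9.** If (5) has a solution, then $S$ is consistent with a $t$-sparse polynomial of size $O(\log M)$ with positive rational coefficients.

PROOF. For a solution $\xi$, all $n_j(\xi)$ are integers. So $F_\xi$ is a polynomial in $x$, with positive exponents $E_j+2n_j(\xi)$ and positive coefficients. Round the coefficients to within $M^{-6}$. By (6), all values then lie in the interiors of the prescribed intervals. □

**Lemma 10.** Suppose that $g\in\mathcal P_{2t-2}$ takes values in all the closed intervals $[l,r]$. Then (5) has a solution, and one can be found in polynomial time from the exponents of $g$.

PROOF. By condition 2, (6) and the intermediate value theorem, there is a real $\xi\in[\frac14,\gamma-\frac14]$ with $F_\xi(z_*')=g(z_*')$. For this $\xi$, the difference $g-F_\xi$ is $O^*(M^{-9/2})$ at all $z_i'$, and $O^*(M^{-1})$ on $X$.

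For large $M$, Lemma 7 applies to $F_\xi$ and $g$. It gives indices $j\ne k$ and exponents $E_j+2m_j$ and $E_k+2m_k$ of $g$, with integers $m_j,m_k$, such that
$$m_j=n_j(\xi)+O^*(M^{-3/2}),\qquad m_k=n_k(\xi)+O^*(M^{-3/2}).$$
Put
$$\xi_0=\frac{m_j-m_k}{\theta_k-\theta_j}.$$
Since $n_j(\xi)-n_k(\xi)=(\theta_k-\theta_j)\xi$, we have $\xi_0=\xi+O^*(M^{-3/2})$. In particular, $0<\xi_0<\gamma$. The derivative of $n_j$ is $O^*(M)$ on $[0,\gamma]$, so
$$n_j(\xi_0)-m_j=O^*(M^{-1/2}).$$
The left side is rational, with denominator dividing $\beta(\theta_k-\theta_j)^2$. For large $M$ it is therefore zero. This means that
$$\xi_0^2+\beta(M-\theta_j)\xi_0-\alpha-\beta m_j=0 .$$
A rational root of a monic integer polynomial is an integer. Reducing modulo $\beta$ shows that $\xi_0$ solves (5). To find it, try all pairs of indices and all pairs of exponents of $g$. □

Lemmas 9 and 10 prove our main theorem.

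**Theorem 11.** For every fixed $t\ge2$, it is NP-hard to distinguish the following two cases for a sample $S$ of $20t-12$ examples:

- $S$ is consistent with a $t$-sparse polynomial whose coefficients are positive rationals and whose size is polynomial in the length of $S$;
- every real polynomial consistent with $S$ has at least $2t-1$ terms.

In particular, it is NP-hard to approximate $\operatorname{sp}(S)$ within any constant factor less than 2.

**Remark 12.** The value $2t-1$ is exact for these samples when (5) has no solution. Choose $\xi=1+O(1/M)$ such that $n_1(\xi)$ is an integer. Replace each other term of $F_\xi$ by linear interpolation between the two neighboring integer exponents of its parity. The error is $O(h^2)=O^*(M^{-6})$, so the resulting $(2t-1)$-sparse polynomial is consistent with $S$.

We pass to learning by the argument of Pitt and Valiant [PV 88].

**Theorem 13.** Let $t\ge2$. Unless RP = NP, the class $\mathcal P_t$ is not efficiently learnable by $\mathcal P_{2t-2}$. This holds even for error $1/(20t)$, failure probability $1/2$, and targets with positive coefficients.

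PROOF. Given an instance of (5), run the learner on the uniform distribution over $S$. Stop it at its time bound for targets of the size given by Lemma 9. Apply the search of Lemma 10 to its output, and accept only if a solution of (5) is found.

An unsolvable instance is never accepted. For a solvable instance, the output has error at most $1/(20t)<1/|S|$ with probability at least $1/2$. It is then consistent with $S$, and the search succeeds. Thus (5) is in RP. Note that the hypothesis never has to be evaluated. □

### 3.2 Polynomials of small degree

When $t$ grows, hardness without the multiplicative gap needs neither large exponents nor negative abscissae.

**Theorem 14.** Given $t$ and a sample $S$ with positive abscissae, it is NP-hard to distinguish the case that $S$ is consistent with a $t$-sparse polynomial of degree less than $t^2+t$ from the case $\operatorname{sp}(S)>t$.

PROOF. We reduce from Exact Cover [GJ 79], with $t-1\ge1$ nonempty sets. Assign the first primes to the elements, and let $\Pi$ be their product. Let $P_j$ be the product of the primes in the $j$-th set, and put $P_t=1$. An exact cover exists if and only if $\Pi=\prod_jP_j^{d_j}$ for some integers $d_j\ge0$.

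Put $H=(2\Pi)^{4t^2}$, $\eta=H^{-1/2}$, $x_t=1$, and $x_{j-1}=1/(H^{t-j+1}P_j)$ for $1\le j\le t$. Four examples require $f(x_0)$ and $f(x_t)$ to equal, within relative error $\eta$,
$$1\qquad\text{and}\qquad \frac{(-1)^{t-1}H^{t^2}\Pi}{x_1\cdots x_{t-1}} .$$
For $0<j<t$, label the two points $(x_j(1\pm\eta),0)$ as does a function that is positive at $x_0$ and changes sign exactly at $x_1,\dots,x_{t-1}$.

A consistent $f\in\mathcal P_t$ has a root $r_j$ within relative error $\eta$ of each $x_j$, $0<j<t$. Put $r_0=x_0$ and $r_t=1$. By Descartes' rule, $f$ has exactly $t$ exponents $e_1<\dots<e_t$, and these together with the roots determine $f$ up to a scalar. Therefore
$$\frac{f(x_t)}{f(x_0)}=(-1)^{t-1}\frac{\det(r_i^{e_j})_{1\le i,j\le t}}{\det(r_{i-1}^{e_j})_{1\le i,j\le t}} .$$
Since $r_j/r_{j-1}\ge H/(2\Pi)$, every nondiagonal product in either determinant is at most $2\Pi/H$ times the diagonal one. Write $e_j=j-1+d_1+\dots+d_j$ with integers $d_j\ge0$. Then, within relative error $\eta/2$,
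$$\left|\frac{f(x_t)}{f(x_0)}\right|\quad\text{equals}\quad\prod_{j=1}^t\Big(\frac{r_j}{r_{j-1}}\Big)^{e_j}=\frac{\prod_jr_{j-1}^{-d_j}}{r_1\cdots r_{t-1}} . \tag{7}$$
With $W=\sum_j(t-j+1)d_j$, it follows that
$$\Big|(W-t^2)\log H+\log\frac{\prod_jP_j^{d_j}}{\Pi}\Big|\le2\eta\,(W+t+2).$$
As $1\le\prod_jP_j^{d_j}\le\Pi^W$, the choice of $H$ forces $W=t^2$. The right side is then less than $1/(2\Pi)$, so $\prod_jP_j^{d_j}=\Pi$.

Conversely, let $d_1,\dots,d_{t-1}\in\{0,1\}$ describe an exact cover, and choose $d_t\ge0$ so that $W=t^2$. Take the polynomial with the corresponding exponents, with roots $x_1,\dots,x_{t-1}$, and with $f(x_0)=1$. It has no other positive roots, and these are simple. By (7) it is consistent with $S$, and its degree is less than $t^2+t$. □

## 4 Approximating Regression Data

For regression, [KW 89] labels $(x,y)$ positive when $|f(x)-y|\le\epsilon$. The VC dimension in this model is bounded there by $48t-9$, so small samples again suffice. The computational obstruction is the same as before, and it needs only positive examples.

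**Theorem 15.** Fix $t\ge2$ and a rational $\epsilon>0$. Given $20t-12$ rational points $(x_i,y_i)$, it is NP-hard to distinguish the following two cases:

- some $f\in\mathcal P_t$ satisfies $\max_i|f(x_i)-y_i|\le\epsilon$;
- every $g\in\mathcal P_{2t-2}$ satisfies $\max_i|g(x_i)-y_i|>\epsilon$.

Unless RP = NP, the class $\mathcal P_t$ is not efficiently learnable by $\mathcal P_{2t-2}$ in the $\epsilon$-model.

PROOF. In Section 3.1, choose the exponent of $M$ so large that every interval $[l,r]$ has length at most $2\epsilon$. Replace its two examples by the points $(x,l+\epsilon)$ and $(x,r-\epsilon)$. A value $g(x)$ is within $\epsilon$ of both ordinates exactly when $l\le g(x)\le r$. Lemmas 9 and 10 give the first assertion. The proof of Theorem 13 gives the second. □

## References

[Ax 71] J. Ax, On Schanuel's conjectures, *Ann. of Math.* 93 (1971), 252–268.

[BEHW 89] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth, Learnability and the Vapnik-Chervonenkis dimension, *J. ACM* 36 (1989), 929–965.

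[BKW 10] M. Bays, J. Kirby, A. J. Wilkie, A Schanuel property for exponentially transcendental powers, *Bull. London Math. Soc.* 42 (2010), 917–922.

[BoT 91] A. Borodin, P. Tiwari, On the decidability of sparse univariate polynomial interpolation, *Comput. Complexity* 1 (1991), 67–90.

[BT 88] M. Ben-Or, P. Tiwari, A deterministic algorithm for sparse multivariate polynomial interpolation, *Proc. 20th ACM STOC* (1988), 301–309.

[GJ 79] M. R. Garey, D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[KW 89] M. Karpinski, T. Werther, VC dimension and learnability of sparse polynomials and rational functions, Report 8537-CS, University of Bonn. Journal version: *SIAM J. Comput.* 22 (1993), 1276–1285.

[MA 78] K. Manders, L. Adleman, NP-complete decision problems for binary quadratics, *J. Comput. System Sci.* 16 (1978), 168–184.

[Nat 95] B. K. Natarajan, Sparse approximate solutions to linear systems, *SIAM J. Comput.* 24 (1995), 227–234.

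[Pl 84] D. A. Plaisted, New NP-hard and NP-complete polynomial and integer divisibility problems, *Theoret. Comput. Sci.* 31 (1984), 125–138.

[PS 76] G. Pólya, G. Szegő, *Problems and Theorems in Analysis II*, Springer, 1976.

[PV 88] L. Pitt, L. G. Valiant, Computational limitations on learning from examples, *J. ACM* 35 (1988), 965–984.

[Ro 18] D. S. Roche, What can (and can't) we do with sparse polynomials?, *Proc. ISSAC* (2018), arXiv:1807.08289.

[Val 84] L. G. Valiant, A theory of the learnable, *Comm. ACM* 27 (1984), 1134–1142.

[Wo 84] J. A. Wood, A simple criterion for local hypersurfaces to be algebraic, *Duke Math. J.* 51 (1984), 235–237.

[Zi 05] B. Zilber, Pseudo-exponentiation on algebraically closed fields of characteristic zero, *Ann. Pure Appl. Logic* 132 (2005), 67–95.
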